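\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bd}{\mathbf{d}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bt}{\mathbf{t}}\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Round Complexity of Robust Decentralized Learning\\ with Local Updates and a Low-Dimensional Adversary}
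\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust learning over a network leads to minimax problems in which all nodes share one adversarial variable. In the nonconvex-strongly-concave case, the Dec-FedTrack algorithm of Ghiasvand et al.\ uses local updates to find an $\epsilon$-stationary point in $O(\kappa^3\epsilon^{-2})$ communication rounds, where $\kappa$ is the condition number. We determine how far this can be improved when the adversary has dimension $q$. On every fixed network, with a high-dimensional model and polynomially many local updates per round, the optimal number of rounds is $\widetilde\Theta(\sqrt{\min\{q,\kappa\}}\,\epsilon^{-2})$. The lower bound covers all randomized algorithms with unlimited messages. The upper bound in terms of $q$ comes from a new algorithm whose round count depends only polylogarithmically on $\kappa$. We also prove that $\Omega(\min\{q,\sqrt\kappa\}\,\epsilon^{-2})$ rounds are necessary without local updates. Local updates therefore give a quadratic speedup in $q$ on ill-conditioned problems, under arbitrary data heterogeneity.
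\end{abstract}

\section{Introduction}
Many learning systems train one model on data held by separate devices. In a \emph{decentralized} system, these devices exchange messages only with their neighbors, and each exchange is expensive. Federated methods respond by performing many \emph{local updates} between exchanges. If the model must also withstand an adversarial perturbation, training becomes a minimax problem, and the nodes must agree on the perturbation as well as on the model.

Ghiasvand, Reisizadeh, Alizadeh and Pedarsani~\cite{source} studied this setting for nonconvex-strongly-concave (NC-SC) objectives. Their algorithm, Dec-FedTrack, combines local updates with gradient tracking and needs $O(\kappa^3p^{-2}\epsilon^{-2})$ rounds, where $p$ is the mixing rate. Two features of their work lead to our question. First, their adversary is a \emph{universal perturbation}, whose dimension $q$ is that of a single input. Second, their number of local updates is polynomial in $1/\epsilon$.

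The known NC-SC lower bounds do not settle this regime. They count oracle calls, and they spend new coordinates of the adversary on every step of progress, so $q$ grows at least like $\epsilon^{-2}$. We ask how many rounds an adversary of a given dimension can force, and how many of them local updates can save.

\medskip\noindent\textbf{Contributions.}
We prove that every algorithm with polynomially many local updates needs $\widetilde\Omega(\sqrt{\min\{q,\kappa\}}\,\epsilon^{-2})$ rounds, with a further factor $p^{-1/2}$ on rings (Theorem~\ref{thm:lower}). We then propose Gibbs-Track, which needs $\widetilde O(\sqrt q\,\epsilon^{-2})$ rounds on any fixed network (Theorem~\ref{thm:upper}). This improves on the best known rate $\widetilde O(\sqrt\kappa\,\epsilon^{-2})$ when $q\ll\kappa$, and shows that the lower bound is tight in $q$, $\kappa$ and $\epsilon$ up to logarithms. Finally, we prove that $\Omega(\min\{q,\sqrt\kappa\}\,\epsilon^{-2})$ oracle calls are necessary in total, so the rate of Gibbs-Track is unattainable without local updates (Theorem~\ref{thm:few}).

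\section{Related Work}
\subsection{Decentralized Minimax Optimization}
Dec-FedTrack~\cite{source} and K-GT-Minimax~\cite{kgtm} extend the minimization method K-GT~\cite{kgt} and need $O(\kappa^3\epsilon^{-2})$ rounds. DREAM~\cite{dream} needs $O(\kappa^2\epsilon^{-2})$ rounds. A network can also simulate an accelerated centralized method~\cite{linacc,zhang,wu}, which gives $\widetilde O(\sqrt\kappa\,\epsilon^{-2})$ rounds. All these rates remain polynomial in $\kappa$ when $q$ is small.

\subsection{Lower Bounds for Centralized Minimax Optimization}
Zhang et al.~\cite{zhang} and Li et al.~\cite{li} obtained $\Omega(\sqrt\kappa\,\epsilon^{-2})$ oracle calls by inserting a path of dual coordinates into each link of the nonconvex chain of Carmon et al.~\cite{carmon}. Wu et al.~\cite{wu} extended the bound to randomized algorithms. Closest to our lower bound is the finite-sum result of Peng, Tang and Jia~\cite{peng}, which allows exact proximal steps. Their construction, like ours, assigns the edges of a dual path to different components, hides them in flat zones that widen with the query, and compares answers with those of a truncated function. In all these works each link has its own dual coordinates. Our instances reuse one space $\R^q$ for all links.

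\subsection{Lower Bounds for Distributed and Parallel Minimization}
We borrow the splitting of a chain between distant nodes from~\cite{arjevani,scaman}, hiding by random rotations from~\cite{woodworth,carmon}, and the smoothing of nonsmooth hard functions from~\cite{guzman}. The norm in~\eqref{eq:wall} adapts the wall function that Bubeck et al.~\cite{wall} introduced for parallel convex optimization. Theorem~\ref{thm:few} builds on the classical hard functions on the cube~\cite{ny,braun}.

\subsection{Interior-Point Methods}
Square-root iteration counts are characteristic of path-following methods~\cite{nn}. Our smoothing is the log-Laplace transform behind the entropic barrier~\cite{entropic}, which Ghadiri et al.~\cite{ghadiri} used for distributed convex minimization. Newton's method with a decreasing regularizer appears in~\cite{marteau}. The additional difficulty here is that the adversary is coupled nonlinearly to a high-dimensional model, whose dimension must not enter the round count. Lemma~\ref{lem:tail} resolves it.

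Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering
\caption{Round complexity of NC-SC optimization on a fixed network. The columns give the bound, the dimension $q$ it needs, and whether it uses or allows multiple local updates (LU).}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Name & Comm.\ Rounds & Dimension $q$ & LU\\\hline
Dec-FedTrack~\cite{source} & $O(\kappa^3\epsilon^{-2})$ & any & \checkmark\\
DREAM~\cite{dream} & $O(\kappa^2\epsilon^{-2})$ & any & $\times$\\
Simulated acceleration~\cite{linacc,zhang,wu} & $\widetilde O(\sqrt\kappa\,\epsilon^{-2})$ & any & $\times$\\
Oracle lower bounds~\cite{zhang,li,wu} & $\Omega(\sqrt\kappa\,\epsilon^{-2})$ & $\Omega(\sqrt\kappa\,\epsilon^{-2})$ & $\times$\\\hline
Theorem~\ref{thm:lower} & $\widetilde\Omega(\sqrt{\min\{q,\kappa\}}\,\epsilon^{-2})$ & at least logarithmic & \checkmark\\
Theorem~\ref{thm:upper} (Gibbs-Track) & $\widetilde O(\sqrt q\,\epsilon^{-2})$ & any & \checkmark\\
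Theorem~\ref{thm:few} & $\Omega(\min\{q,\sqrt\kappa\}\,\epsilon^{-2})$ & at least a constant & $\times$\\\hline
\end{tabular}
\end{table}

\section{Problem Setup}
The $n\ge2$ nodes of a connected undirected graph wish to solve
\[
\min_{\x\in\R^d}\max_{\y\in\R^q} f(\x,\y)=\frac1n\sum_{i=1}^n f_i(\x,\y).
\]
Only node $i$ can query $f_i$. Each $f_i$ is $\ell$-smooth and $\mu$-strongly concave in $\y$, and $\kappa=\ell/\mu$. Let $D$ be the diameter of the graph, and let $D_0\ge1$ be the largest distance between two sets of $\lceil n/4\rceil$ nodes. On a ring with lazy random walk weights, both are $\Theta(n)=\Theta(p^{-1/2})$.

\subsection{Motivating example: Universal perturbations}
In the adversarial training problem of~\cite{source}, one vector $\y$ is added to every sample at every node. Its dimension stays fixed as the model grows and as the target accuracy improves. If strong concavity comes from a weak penalty on $\y$, then $\kappa$ can be far larger than $q$.

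\subsection{Complexity measure}
Let $\Phi(\x)=\max_\y f(\x,\y)$. The goal is a point with $\|\nabla\Phi(\x)\|\le\epsilon$, and the cost is the number $T$ of rounds.

\begin{definition}
In each round of a \emph{$K$-local algorithm}, every node makes up to $K$ adaptively chosen oracle calls and then sends arbitrary messages to its neighbors. Computation and shared randomness are unlimited. After $T$ rounds, the algorithm outputs up to $T+1$ points, which may depend on everything that any node has seen.
\end{definition}
This includes Dec-FedTrack with its averaged iterates, after $D$ rounds for its initialization.

\subsection{Notation}
Vectors and matrices are bold, and $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Tildes on $O,\Omega,\Theta$ hide polylogarithmic factors. With $\Delta$ a bound on the initial gap of $\Phi$, we write
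\[
S=\ell\Delta/\epsilon^2\ge1,\qquad \Lambda=\log(nKS).
\]
The initial local gradients have norm at most $\zeta$.

\section{Proposed Algorithm and Hard Instances}
\subsection{The Gibbs-Track algorithm}\label{sec:alg}
Replacing $f_i$ by $(\ell/\epsilon^2)f_i(\epsilon\,\cdot/\ell)$, we assume $\ell=\epsilon=1$ when describing and analyzing the algorithm. The outer loop minimizes $\Psi(\x)=\Phi(\x)+8\|\x-\z\|^2$ for a sequence of centers $\z$. As in Dec-FedTrack, node $i$ holds a \emph{correction term} $\bd_i$, and $\sum_i\bd_i=\mathbf0$. Let $\w=(\x,\bd_1,\dots,\bd_n)$ range over this subspace, in which all gradients in $\w$ are taken. For $\Y=(\y_1,\dots,\y_n)$, define
\[
U(\w,\Y)=\sum_i\big[f_i(\x,\y_i)+\ip{\bd_i}{\y_i}\big]+8n\|\x-\z\|^2,\qquad P(\w)=\max_\Y U(\w,\Y).
\]
Minimizing $P$ over the corrections gives $n\Psi(\x)$. We minimize $P$ through the convex functions
\[
A(\w)=\log\int e^{\beta U(\w,\Y)}\,d\Y,\qquad B(\w)=A(\w)+\frac\rho2\|\w-\w_0\|^2.
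\]
Let $\nu_\w$ have density proportional to $e^{\beta U(\w,\cdot)}$, and put $\bg=\beta\nabla_\w U(\w,\Y)$ with $\Y\sim\nu_\w$. Then $\nabla A(\w)=\E\bg$. In place of the Hessian of $B$ we use
\[
\bH(\w)=\operatorname{Cov}(\bg)+16\beta n\,\mathbf I_x+\rho\,\mathbf I,
\]
where $\mathbf I_x$ projects onto the $\x$-block. Under $\nu_\w$ the $\y_i$ are independent. Node $i$ can therefore sample $\y_i$ alone, by corrected local ascent steps with added Gaussian noise:
\begin{equation}\label{eq:local}
\y\leftarrow\y+\eta_d\big(\nabla_yF_i(\x,\y;\xi)+\bd_i\big)+\mathcal N\big(\mathbf0,(2\eta_d/\beta)\mathbf I\big).
\end{equation}
Here $\nabla F_i$ is the stochastic gradient. In Algorithm~\ref{alg}, $Q=6+nq(1+\log\kappa)$, and $\eta$ is the universal constant of Lemma~\ref{lem:newton}.

\begin{algorithm}[t]
\caption{Gibbs-Track}\label{alg}
\textbf{Initialize:} $\z=\mathbf0$.
\begin{algorithmic}[1]
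\Loop
\State $\w\gets(\z,\mathbf0)$, \ $\Gamma\gets nS+n\kappa(\zeta+\|\z\|)^2$
\While{$\Gamma>n/(256\kappa)$} \Comment{one \emph{phase}}
\State $\w_0\gets\w$, \ $\beta\gets Q/\Gamma$, \ $\rho\gets C(n\kappa Q)^2/\Gamma$
\While{$\rho>1/\Gamma$}
\State \textbf{local steps:} node $i$ uses~\eqref{eq:local} to estimate the mean and covariance of $(\nabla_xf_i(\x,\y_i),\y_i)$
\State \textbf{communication:} relay these for $D$ rounds; form estimates $\widehat{\nabla B}$ and $\widehat\bH$
\State $\w\gets\w-\widehat\bH^{-1}\widehat{\nabla B}$, \ $\rho\gets\big(1-\eta/(16\sqrt Q)\big)\rho$
\EndWhile
\State $\Gamma\gets\Gamma/2$
\EndWhile
\State \textbf{if} $\|\x-\z\|\le1/32$ \textbf{then return} $\x$ \textbf{else} $\z\gets\x$
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{A chain that reuses the adversary}
Fix an even $N\ge2$ and an integer $E\ge1$. A \emph{link} is a pair $(e,J)\in[E]\times[N+1]$, and $e$ is its \emph{epoch}. Links are ordered lexicographically. Two parties $s\in\{0,1\}$ will have to solve a convex problem in $\R^q$ to pass a link.

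\begin{definition}\label{def:adm}
Let $g_s^{e,J,b}:\R^q\to\R$, for $s,b\in\{0,1\}$, be nonnegative, convex and $4$-Lipschitz. Omitting $s$ denotes the sum over both parties. The family is \emph{admissible} if:
\begin{enumerate}
\item[(i)] each function is at most $1$ at the origin, and two functions with the same $s$ differ everywhere by at most $9N$, and by at most $3$ if they also have the same $e$;
\item[(ii)] $g_s^{e,J,1}\ge g_s^{e,J,0}$ and $g^{e,J,1}\ge0.99$ everywhere;
\item[(iii)] each link has a point with $\|\y_{e,J}\|\le N$ and $g^{e,J,b}(\y_{e,J})\le b+0.01$ for both $b$.
\end{enumerate}
\end{definition}

Let $G_s^{e,J,b}(\y)=\min_\bu\{g_s^{e,J,b}(\bu)+400\|\y-\bu\|^2\}$. This Moreau envelope is nonnegative, convex, $4$-Lipschitz and $800$-smooth, and it lies between $g_s^{e,J,b}-0.01$ and $g_s^{e,J,b}$. Taking envelopes preserves pointwise order and uniform bounds on differences.

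Take orthonormal \emph{directions} $\ba_{e,j}\in\R^d$, one per link. Set $\eta_0=10^{-3}$, $\lambda=\eta_0/(9N\sqrt E)$ and $R=C_0EN^{3/2}$, with $C_0$ a large universal constant. Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Define
\[
t_{e,j}=\vartheta\big(\|\x\|^2/R^2\big)\ip{\ba_{e,j}}{\x},\qquad
\alpha_{e,j}=\min\Big\{\frac{(t_{e,j}-1)_+}{w_j},\frac\pi2\Big\},
\]
with \emph{widths} $w_j=1$ for $j\le N$ and $w_{N+1}=\sqrt N$.

Give each link an independent trial that succeeds with probability $\sin^2\alpha_{e,j}$. Select the first $e<E$ whose trial $(e,N+1)$ fails, or $e=E$ if there is none. Then select the first $J\le N$ whose trial $(e,J)$ fails, or $J=N+1$ if there is none. Let $\theta_{e,J}$ be the probability of selecting $(e,J)$; it is a deterministic function of $\x$. Put $\phi(t)=\frac14+\frac1{2\pi}\arctan t$, and define $\chi\ge0$ by $\chi(0)=0$ and $\chi'(t)=-\min\{1,(-1-t)_+\}$. Party $s$ holds
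\begin{align}
\hat f_s(\x,\y)&=\sum_{e,j}\big[\chi(t_{e,j})-10w_j^2\sin^2\alpha_{e,j}\big]-\sum_{e,J}\theta_{e,J}h_s^{e,J}+\frac\lambda2\|\x\|^2,\label{eq:f}\\
h_s^{e,J}&=\big(1-\phi(t_{e,J})\big)G_s^{e,J,0}(\y)+\phi(t_{e,J})G_s^{e,J,1}(\y).\nonumber
\end{align}
For $0<\hat\mu\le1/(50N^2)$, let $\hat\Phi(\x)=\max_\y\{\hat f_0+\hat f_1-\frac{\hat\mu}2\|\y\|^2\}$.

The wide link at the end of an epoch replaces one convex problem on $\R^q$ by an unrelated one. Its width keeps the function smooth, and it uses only as much of the initial gap as the other $N$ links together.

\subsection{The family used against local updates}
Let $2N^2\le q$ and $\gamma=1/(20N)$. Each epoch $e$ has its own orthonormal vectors $\bv_{e,j,k}\in\R^q$, for $j,k\in[N]$. Vectors of different epochs need not be orthogonal. Define the norm
\begin{equation}\label{eq:wall}
\omega_e(\y)=\max\big\{\ip\bu\y:\ \|\bu\|\le1,\ |\ip\bu{\bv_{e,j,k}}|\le\gamma\text{ for all }j,k\big\}.
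\end{equation}
Given $(e,J,b)$ and $j\in[N]$, put $z_{j,k}=\ip{\bv_{e,j,k}}\y$ for $k\in[N]$, $z_{j,0}=\sqrt N\,1_{\{j=J\}}$ and $z_{j,N+1}=(1-b)z_{j,0}$. Let
\begin{equation}\label{eq:g}
g_s^{e,J,b}(\y)=\max\Bigg\{4(\|\y\|-N),\ \frac1{\sqrt N}\max_{j\in[N]}\sum_{\substack{k\in[N+1]\\k\equiv s\ (\mathrm{mod}\ 2)}}\!\!\max\{z_{j,k-1}-z_{j,k},\,2\gamma\omega_e(\y)\}\Bigg\}+\frac b2\,1_{\{J=N+1\}}.
\end{equation}
The threshold $2\gamma\omega_e$ hides undiscovered vectors. It costs little at the solution, where $\omega_e$ is smaller than the Euclidean norm by a factor of order $\sqrt N$. This lets $N$ be almost as large as $\sqrt q$.

\section{Complexity Analysis}
We use the smoothness, concavity and noise assumptions of~\cite{source}, with explicit initial bounds.

\begin{assumption}\label{as:1}
Each $f_i$ has an $\ell$-Lipschitz gradient and is $\mu$-strongly concave in $\y$.
\end{assumption}
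\begin{assumption}
Each oracle call at node $i$ returns a fresh unbiased estimate $\nabla F_i(\x,\y;\xi)$ of $\nabla f_i(\x,\y)$ with variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:3}
We have $\Phi(\mathbf0)-\inf\Phi\le\Delta$ and $\|\nabla f_i(\mathbf0,\mathbf0)\|\le\zeta$ for all $i$, where $\zeta\ge\sqrt{\ell\Delta}$.
\end{assumption}

All these parameters are known to the algorithm. We say that an algorithm \emph{fails} if, on some instance satisfying Assumptions~\ref{as:1}--\ref{as:3}, with probability at least $9/10$ all its outputs have $\|\nabla\Phi\|>2\epsilon$. Our lower bounds hold even when the oracle returns exact values and gradients.

\begin{theorem}\label{thm:lower}
Let $m=\sqrt{\min\{\kappa,q/\Lambda\}}$. Suppose that $m\ge C$, $S\ge Cm$ and $d\ge CS^3\Lambda$. Then every $K$-local algorithm fails if
\[
T\le c\,D_0\sqrt{\min\Big\{\kappa,\frac q\Lambda\Big\}}\;\frac{\ell\Delta}{\epsilon^2}.
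\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:1}--\ref{as:3}, Gibbs-Track finds a point with $\|\nabla\Phi\|\le\epsilon$ with probability at least $9/10$, using
\[
T=O\Big(D\sqrt{nq}\;\frac{\ell\Delta}{\epsilon^2}\log^{5/2}\frac{nq\kappa\zeta}\epsilon\Big),\qquad K=\operatorname{poly}\Big(n,d,q,\kappa,\frac\zeta\epsilon,\frac\sigma\epsilon\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:few}
Let $m=\min\{q,\sqrt\kappa\}$. Suppose that $m\ge C$, $S\ge Cm$ and $d\ge CS^3\Lambda$. Then every $K$-local algorithm fails if
\[
nKT\le c\min\{q,\sqrt\kappa\}\,\frac{\ell\Delta}{\epsilon^2}.
\]
\end{theorem}

\begin{remark}
The centralized method of~\cite[Theorem 3.4]{wu} succeeds with probability $2/3$ after $\widetilde O(\sqrt\kappa S+(\kappa S+\kappa^2)\sigma^2/\epsilon^2)$ calls. Simulating each call by $D$ rounds and batches of size $1+\lceil\kappa^2\sigma^2/\epsilon^2\rceil$ gives $\widetilde O(D\sqrt\kappa S)$ rounds. Hence, on a fixed network, under the hypotheses of Theorem~\ref{thm:lower} and with $K$ a sufficiently large polynomial, the optimal number of rounds is
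\[
\widetilde\Theta\big(\sqrt{\min\{q,\kappa\}}\;\ell\Delta/\epsilon^2\big).
\]
\end{remark}

\begin{remark}
On a fixed network with $\kappa\ge q^2$, a constant number of local updates requires $\Omega(qS)$ rounds, while polynomially many allow $\widetilde O(\sqrt q\,S)$ rounds. Reaching $O(S)$ rounds requires $nKS\ge e^{\Omega(q)}$. For $q\ge\kappa\Lambda$ and exact gradients, local updates save at most logarithmic factors.
\end{remark}

\begin{remark}
For $q<\kappa$, our bounds leave a gap of at most $\sqrt n\,D/D_0$ in the dependence on the network. Theorem~\ref{thm:upper} optimizes rounds only. Gibbs-Track sends $(d+q)\times(d+q)$ matrices, and our bound on its number of samples is much larger than that of Dec-FedTrack.
\end{remark}

\subsection{Proof Sketch}
Complete proofs are in the Appendix. They use four known facts.

\begin{proposition}[\cite{lingda}]\label{p:phi}
Under Assumption~\ref{as:1}, $\Phi$ is $2\kappa\ell$-smooth, and $\nabla\Phi(\x)=\nabla_xf(\x,\y^*)$, where $\y^*$ maximizes $f(\x,\cdot)$.
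\end{proposition}
\begin{proposition}[\cite{ball}]\label{p:cap}
If $\bv$ is uniform on the unit sphere of $\R^r$ and $\bu$ is fixed, then $\Pr(|\ip\bv\bu|>\gamma\|\bu\|)\le2e^{-r\gamma^2/2}$.
\end{proposition}
\begin{proposition}[\cite{lv}]\label{p:lc}
Affine images of log-concave random vectors are log-concave. A real log-concave $X$ satisfies $\Pr(|X|>t\sqrt{\E X^2})\le e^{1-t}$ for all $t>0$.
\end{proposition}
\begin{proposition}[{\cite[Eq.~(7) and Theorem 4]{dk}}]\label{p:lmc}
Let $\nu\propto e^{-V}$ on $\R^q$, with $V$ being $a$-strongly convex and $L$-smooth. The mean squared distance from the mode under $\nu$ is at most $q/a$. Run $k$ Langevin steps of size $h\le1/L$ from the law $\nu_0$, using unbiased gradients of variance at most $v^2$. The resulting law satisfies, in Wasserstein distance,
\[
W_2(\nu_k,\nu)\le(1-ah)^kW_2(\nu_0,\nu)+1.65(L/a)\sqrt{hq}+v\sqrt{h/a}.
\]
\end{proposition}

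We begin with the hard instances. The first three lemmas show that they are valid and that stationarity requires reaching the last link.

\begin{lemma}\label{lem:adm}
The family~\eqref{eq:g} is admissible.
\end{lemma}
\begin{lemma}\label{lem:smooth}
For any admissible family, $\hat f_s$ is concave in $\y$ and $L_1$-smooth, with $L_1\ge1$ universal. Moreover, $\|\nabla\hat f_s(\mathbf0,\mathbf0)\|\le5$ and $\hat\Phi(\mathbf0)-\inf\hat\Phi\le41NE$.
\end{lemma}
\begin{lemma}\label{lem:grad}
For any admissible family, $|t_{E,N+1}|<1$ implies $\|\nabla\hat\Phi(\x)\|>\eta_0$.
\end{lemma}

To measure progress on~\eqref{eq:g}, list the $EN^2$ vectors $\bv_{e,j,k}$ lexicographically. We use the following terms.
\begin{enumerate}
\item At \emph{level} $r$, the first $r$ vectors are \emph{known}. The direction $\ba_{e,j}$ is known if $\bv_{e,\min\{j,N\},N}$ is known. All other vectors and directions are \emph{hidden}.
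\item The \emph{truncation} $\hat f_s^{[r]}$ is obtained by replacing everything hidden by zero in all formulas.
\item A point $(\x,\y)$ is \emph{$r$-typical} if $|t_{e,j}|<1$ for every hidden direction and $|\ip{\bv_{e,j,k}}\y|\le\gamma\|\mathbf\Pi_e\y\|$ for every hidden vector. Here $\mathbf\Pi_e$ projects onto the orthogonal complement of the known vectors of epoch $e$.
\end{enumerate}

\begin{lemma}\label{lem:hide}
If $r\equiv s\pmod2$, then $\hat f_s$ and $\hat f_s^{[r]}$ have the same value and gradient at every $r$-typical point.
\end{lemma}

Thus the two parties must alternate $EN^2$ times, while the initial gap is only $O(EN)$. Taking $N\asymp m$ and $EN\asymp S$ gives Theorem~\ref{thm:lower}. Theorem~\ref{thm:few} uses the same chain with a different admissible family.

For the algorithm, write $\|\bh\|_\w^2=\bh^\top\bH(\w)\bh$, and let $\|\cdot\|_\w^*$ be the dual norm. Although $\bg$ is not linear in $\Y$, it has exponential tails in this norm.

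\begin{lemma}\label{lem:tail}
For $\bh\ne\mathbf0$, the variable $X_\bh=\ip{\bg-\E\bg}\bh$ satisfies $\E\exp\big(|X_\bh|/(C\|\bh\|_\w)\big)\le2$.
\end{lemma}
\begin{lemma}\label{lem:newton}
There is a universal $\eta\in(0,1)$ such that $\|\bu\|_\w\le\eta$ implies
\[
\|\nabla B(\w+\bu)-\nabla B(\w)-\bH(\w)\bu\|_\w^*\le\tfrac18\|\bu\|_\w,\qquad \|\cdot\|_{\w+\bu}\ge\tfrac34\|\cdot\|_\w.
\]
\end{lemma}

Call a step \emph{accurate} if $\|\widehat{\nabla B}-\nabla B\|\le\eta\sqrt\rho/32$ and $\|\widehat\bH-\bH\|\le\rho/32$.

\begin{lemma}\label{lem:phase}
If a phase starts with $P(\w_0)-\min P\le\Gamma$ and all its steps are accurate, then it ends with $P(\w)-\min P\le\Gamma/2$. Throughout the phase, $\|\w-\w_0\|\le2\sqrt{Q\Gamma}$.
\end{lemma}

A phase has $\widetilde O(\sqrt{nq})$ steps, each center needs logarithmically many phases, and there are $O(S)$ centers. This gives Theorem~\ref{thm:upper}.

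\section{Conclusion}
On a fixed network with polynomially many local updates, the factor $\kappa^3$ in the round complexity of Dec-FedTrack can be reduced to $\sqrt{\min\{q,\kappa\}}$, and no further, up to logarithms. For a low-dimensional adversary, local updates are necessary to attain this rate. The optimal dependence on $n$ for $q<\kappa$ remains open here, as does the question of whether a constant number of vectors per message suffices.

\begin{thebibliography}{99}\small
\bibitem{source} S. Ghiasvand, A. Reisizadeh, M. Alizadeh, R. Pedarsani. Robust decentralized learning with local updates and gradient tracking. arXiv:2405.00965, 2024.
\bibitem{kgtm} C. J. Li. Fast decentralized gradient tracking for federated minimax optimization with local updates. arXiv:2405.04566, 2024.
\bibitem{kgt} Y. Liu, T. Lin, A. Koloskova, S. Stich. Decentralized gradient tracking with local steps. arXiv:2301.01313, 2023.
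\bibitem{dream} L. Chen, H. Ye, L. Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. AISTATS, 2024.
\bibitem{linacc} T. Lin, C. Jin, M. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.
\bibitem{zhang} S. Zhang, J. Yang, C. Guzm\'an, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.
\bibitem{wu} W. Wu et al. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229, 2026.
\bibitem{li} H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math.\ Program., 2020.
\bibitem{peng} Y. Peng, Z. Tang, W. Jia. On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806, 2026.
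\bibitem{arjevani} Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
\bibitem{woodworth} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
\bibitem{guzman} C. Guzm\'an, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J.~Complexity, 2015.
\bibitem{wall} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
\bibitem{ny} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{braun} G. Braun, C. Guzm\'an, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans.\ Inf.\ Theory, 2017.
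\bibitem{nn} Y. Nesterov, A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{entropic} S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.
\bibitem{ghadiri} M. Ghadiri et al. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
\bibitem{marteau} U. Marteau-Ferey, F. Bach, A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. NeurIPS, 2019.
\bibitem{lingda} T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{lv} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct.\ Algorithms, 2007.
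\bibitem{dk} A. Dalalyan, A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. arXiv:1710.00095, 2017.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Proof of Intermediate Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Convexity and nonnegativity are clear. Each sum in~\eqref{eq:g} has at most $N$ terms, and their affine parts involve disjoint sets of orthonormal vectors. Since $\omega_e$ is $1$-Lipschitz, the sum is $(\sqrt N+2\gamma N)$-Lipschitz. Hence the second entry of the outer maximum is $2$-Lipschitz, and $g_s^{e,J,b}$ is $4$-Lipschitz.

(i) Direct evaluation gives $g_s^{e,J,b}(\mathbf0)\le1$, so the second entry is at most $1+2\|\y\|$. The outer maximum therefore equals $4(\|\y\|-N)$ when $\|\y\|\ge3N$, and lies in $[0,8N]$ otherwise. This gives the bound $9N$. Changing $(J,b)$ changes at most two terms of each sum, each by at most $\sqrt N$. This gives the bound $3$.

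(ii) Raising $b$ lowers $z_{J,N+1}$ or adds a constant, so it cannot decrease the function. For $J\le N$, telescoping gives $g^{e,J,1}\ge(z_{J,0}-z_{J,N+1})/\sqrt N=1$. For $J=N+1$, the added constants sum to $1$.

(iii) For $J=N+1$, take the origin. Otherwise take $\y_{e,J}=\sqrt N\sum_k\bv_{e,J,k}$. It has norm $N$, and $\omega_e(\y_{e,J})\le\gamma N^{3/2}$. All differences vanish there except $z_{J,N}-z_{J,N+1}=b\sqrt N$. Hence $g^{e,J,b}(\y_{e,J})\le b+2\gamma^2N(N+1)\le b+0.01$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The variable $\y$ enters~\eqref{eq:f} through the negative of a convex combination of convex functions, so $\hat f_s$ is concave in $\y$.

The joint law of independent trials with success probabilities $\sin^2\alpha_j$ is the entrywise square of the unit vector $\psi=\bigotimes_j(\cos\alpha_j,\sin\alpha_j)$. Along a unit direction $\bh$ in the angles, $\|\psi'\|=1$ and $\|\psi''\|^2=1+4\sum_{j<k}h_j^2h_k^2\le3$. So the first two derivatives of the law have $\ell_1$-norm at most $2$ and $6$, and their entries sum to zero. Clipping the angles keeps the law continuously differentiable, because $(\sin^2)'$ vanishes at $0$ and $\pi/2$. The bounds then hold piecewise along every line.

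Now suppose that some functions of $(\bt,\y)$ are $L'$-Lipschitz and $L$-smooth, and differ by at most $Mw^2$. By the product rule, mixing them with trials of width $w\ge1$ gives a function that is $(L'+2Mw)$-Lipschitz and $(L+4L'+6M)$-smooth. Each $h_s^{e,J}$ is $C$-Lipschitz and $C$-smooth by property (i). Apply the rule within each epoch with $(w,M)=(1,3)$, and then across epochs with $(w,M)=(\sqrt N,9)$. The second sum in~\eqref{eq:f} is thus $C$-smooth in $(\bt,\y)$. The first sum is separable and $21$-smooth.

We also record the following consequence of (i):
\begin{equation}\label{eq:flip}
\text{flipping trial $(e,j)$ changes the selected function $h_s$ by at most $9w_j^2$.}
\end{equation}
Hence the two sums together have partial derivative at most $21w_j$ in absolute value with respect to $t_{e,j}$. Their $\bt$-gradient has norm at most $C\sqrt{EN}$. The map $\x\mapsto\bt$ has first derivative $O(1)$ and second derivative $O(1/R)$. Since $R\ge\sqrt{EN}$, smoothness in $(\x,\y)$ follows.

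Near $\x=\mathbf0$ we have $\hat f_s=-h_s^{1,1}+\frac\lambda2\|\x\|^2$. This gives the gradient bound and $\hat\Phi(\mathbf0)\le0$. Taking $\y=\mathbf0$ and using $\sum_{e,j}w_j^2=2NE$ gives $\hat\Phi\ge-40NE-2\ge-41NE$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
If $\|\x\|\ge R$, the previous proof gives $\|\nabla\hat\Phi(\x)\|\ge2\lambda R-C\sqrt{EN}$, which exceeds $\eta_0$ for $C_0$ large. Suppose then that $\|\x\|<R$ and $\|\nabla\hat\Phi(\x)\|\le\eta_0$, and let $\y^*$ be the maximizer. Proposition~\ref{p:phi} and~\eqref{eq:flip} give $\ip{\nabla\hat\Phi}{\ba_{e,j}}\le-\delta_{e,j}+2\lambda t_{e,j}$, where
\[
\delta_{e,j}=2|\chi'(t_{e,j})|+2w_j\sin2\alpha_{e,j}+\theta_{e,j}\,\phi'(t_{e,j})\,\big(G^{e,j,1}-G^{e,j,0}\big)(\y^*).
\]
All three terms are nonnegative. Let $I$ be the set of links with $t_{e,j}\le3\sqrt N$. Then
\begin{equation}\label{eq:delta}
\Big(\sum_I\delta_{e,j}^2\Big)^{1/2}\le\eta_0+6\lambda\sqrt{EN(N+1)}\le2\eta_0.
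\end{equation}
Outside $I$ we have $\alpha_{e,j}=\pi/2$. Therefore $\sum_{e,j}w_j^2\sin^22\alpha_{e,j}\le\eta_0^2$.

Round each trial to its more likely outcome, and let $(e,J)$ be the link that these outcomes select. A trial differs from its rounded outcome with probability $\min\{\sin^2\alpha,\cos^2\alpha\}\le\frac12\sin^22\alpha$. Hence $\theta_{e,J}\ge1/2$. By~\eqref{eq:flip}, the mixture in $\hat f_0+\hat f_1$ differs from $h^{e,J}$ by at most $9\eta_0^2$ for every $\y$. Comparing $\y^*$ with $\y_{e,J}$ and using $\phi\le1/2$, we get
\[
G^{e,J,0}(\y^*)\le h^{e,J}(\y^*)\le h^{e,J}(\y_{e,J})+\tfrac{\hat\mu}2N^2+18\eta_0^2\le0.53.
\]
On the other hand, $G^{e,J,1}\ge0.97$ by (ii).

The trial $(e,J)$ is rounded to failure. This follows from the selection rule, except for the last link, where it follows from the hypothesis. So $\alpha_{e,J}\le\pi/4$ and $(t_{e,J}-1)_+=w_J\alpha_{e,J}\le w_J\sin2\alpha_{e,J}\le\eta_0$. In particular $(e,J)\in I$, and the term $2|\chi'|$ in~\eqref{eq:delta} forces $t_{e,J}\ge-2$. Thus $\phi'(t_{e,J})\ge1/(10\pi)$, and $\delta_{e,J}\ge0.44/(20\pi)>2\eta_0$. This contradicts~\eqref{eq:delta}.
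\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Near $\x$, every hidden direction has $\alpha=0$ and $\chi=0$. So the first sum in~\eqref{eq:f} and all the $\theta_{e,J}$ agree near $\x$ with their truncations.

Consider a link $(e,J)$ for which $\theta_{e,J}$ is not identically zero near $\x$. Selecting it requires the trial of the preceding link, if any, to succeed. The direction of that link is therefore known, and so are the vectors of all earlier links. If $J=N+1$, nothing in epoch $e$ is hidden and there is nothing to prove. Let $J\le N$, write $g=g_s^{e,J,b}$ and $\omega=\omega_e$, and mark truncations by a tilde.

Let $\mathcal U$ be the span of $\y$ and the known vectors of epoch $e$, and let $\bP$ project onto $\mathcal U$. For $\bu\in\mathcal U$, the vector $\mathbf\Pi_e\bu$ is a multiple of $\mathbf\Pi_e\y$. So every hidden $\bv$ of this epoch satisfies
\begin{equation}\label{eq:typ}
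|\ip\bv\bu|\le\gamma\|\mathbf\Pi_e\bu\|\le\gamma\tilde\omega(\bu)\le\gamma\|\bu\|\qquad(\bu\in\mathcal U).
\end{equation}
The middle inequality holds because unit vectors in the range of $\mathbf\Pi_e$ are feasible for $\tilde\omega$. By~\eqref{eq:typ}, $\bP$ maps the feasible set of $\tilde\omega$ into that of $\omega$. Hence $\tilde\omega(\bP\bu)\le\omega(\bu)\le\tilde\omega(\bu)$ for all $\bu\in\R^q$.

Next consider a term $(j,k)$ of~\eqref{eq:g} whose affine part involves a hidden vector. Since $N$ is even, $\bv_{e,j,k}$ has a position congruent to $k\equiv r$ modulo $2$ in the list. If it is hidden, so is its predecessor. There are three cases.
\begin{itemize}
\item If $2\le k\le N$, both vectors of the term are hidden.
\item If $k=1$, some vector of an earlier link is hidden. Then $j>J$ and $z_{j,0}=0$.
\item If $k=N+1$, the affine part is at most $z_{j,N}$.
\end{itemize}
In each case, the term of $\tilde g$ equals $2\gamma\tilde\omega$ everywhere. The term of $g$ is at least $2\gamma\omega$, with equality on $\mathcal U$ by~\eqref{eq:typ}. The affine parts of all other terms are unchanged by $\bP$. Consequently,
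\[
\min\{g(\bu),\tilde g(\bu)\}\ge\tilde g(\bP\bu)=g(\bP\bu)\qquad(\bu\in\R^q).
\]
Since $\y\in\mathcal U$, both Moreau minimizations at $\y$ can be restricted to $\mathcal U$, where they coincide. The two envelopes thus have the same value and the same minimizer at $\y$, and hence the same gradient.

This proves the claim for $h_s^{e,J}$ if $\ba_{e,J}$ is known. If it is hidden, then $\bv_{e,J,N}$ is hidden and $\tilde g$ does not depend on $b$. The value and gradient of $h_s^{e,J}$ are then those of the envelope of $\tilde g$, whatever $t_{e,J}$ is.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The function $U(\cdot,\Y)$ is linear in the corrections and has curvature between $15n$ and $17n$ in $\x$. So for every $\bh$,
\begin{equation}\label{eq:taylor}
\beta U(\w+\bh,\Y)=\beta U(\w,\Y)+\ip\bg\bh+r_\bh(\Y),\qquad 0\le r_\bh\le\|\bh\|_\w^2.
\end{equation}
Let $\|\bh\|_\w=1$. The functions $V_\pm=-\frac\beta2U(\w\pm\bh,\cdot)$ are convex. Draw $(\Y,\tau_+,\tau_-)$ with density proportional to $e^{-\tau_+-\tau_-}$ on the convex set $\{\tau_\pm\ge V_\pm(\Y)\}$. This law is log-concave, and the variables $\tau_\pm-V_\pm(\Y)$ are standard exponentials. The marginal $\nu^\circ$ of $\Y$ is proportional to $e^{-V_+-V_-}$. By~\eqref{eq:taylor}, its density with respect to $\nu_\w$ lies in $[1/e,e]$.

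Put $Z=\tau_--\tau_+-\ip{\E_{\nu_\w}\bg}\bh$. By~\eqref{eq:taylor}, $Z-X_\bh$ is a difference of two standard exponentials plus a term bounded by $1/2$. Since $\E_{\nu_\w}X_\bh^2\le1$, we get $\E Z^2\le C$. By Proposition~\ref{p:lc}, $Z$ has exponential tails with universal constants. The same then holds for $X_\bh$ under $\nu^\circ$, and hence under $\nu_\w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
Write $u=\|\bu\|_\w$, and let primes refer to $\w+\bu$. By~\eqref{eq:taylor}, $d\nu'/d\nu=e^Z/\E e^Z$ with $Z=X_\bu+r_\bu$. Lemma~\ref{lem:tail} and the inequality $|e^Z-1-Z|\le Z^2e^{|Z|}$ give, for $u\le c$,
\[
\|d\nu'/d\nu-1-X_\bu\|_{L^2(\nu)}\le Cu^2.
\]
Let $\|\bh\|_\w=1$. Since $\E X_\bh^4\le C$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:pert}
|\E'X_\bh-\E X_\bh X_\bu|\le Cu^2,\qquad|\operatorname{Var}'X_\bh-\operatorname{Var}X_\bh|\le Cu.
\end{equation}
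Smoothness of the $f_i$ gives, for every $\Y$,
\begin{equation}\label{eq:score}
\big|\ip{\bg'-\bg-16\beta n\,\mathbf I_x\bu}\bh\big|\le\beta n\|\mathbf I_x\bu\|\,\|\mathbf I_x\bh\|\le u/16.
\end{equation}
The first bound in~\eqref{eq:pert} and~\eqref{eq:score} show that the gradient error in the lemma is at most $u/16+Cu^2$. The second bound in~\eqref{eq:pert}, with~\eqref{eq:score} and the triangle inequality for standard deviations, gives $\|\bh\|_{\w+\bu}\ge1-Cu$. Both claims follow for $\eta$ small enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Let $(\x^*,\y^*)$ be the saddle point of $f+8\|\x-\z\|^2$. Put $\bd_i^*=-\nabla_yf_i(\x^*,\y^*)$ and $\w^*=(\x^*,\bd_1^*,\dots,\bd_n^*)$. Taking all $\y_i$ equal shows that $P(\w)\ge n\Psi(\x)$, and equality holds at $\w^*$. So $P^*:=\min P=P(\w^*)=n\min\Psi$. One gradient step from $\y^*$ in each maximization gives
\begin{equation}\label{eq:growth}
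P(\w)-P^*\ge\frac{15n}2\|\x-\x^*\|^2+\frac12\sum_i\|\nabla_yf_i(\x,\y^*)+\bd_i\|^2\ge\frac14\|\w-\w^*\|^2.
\end{equation}
The last step uses $\frac12\|\nabla_yf_i(\x,\y^*)+\bd_i\|^2\ge\frac14\|\bd_i-\bd_i^*\|^2-\frac12\|\x-\x^*\|^2$. Since $U(\w,\cdot)$ has curvature between $-1$ and $-1/\kappa$, comparison with Gaussian integrals gives
\begin{equation}\label{eq:laplace}
0\le A(\w)-\beta P(\w)-\frac{nq}2\log\frac{2\pi}\beta\le\frac{nq}2\log\kappa\le\frac Q2-3.
\end{equation}

We show that the phase maintains the invariant $\|\nabla B(\w)\|_\w^*\le\eta/2$. Note first that the invariant implies
\begin{equation}\label{eq:near}
B(\w)\le\min B+1.
\end{equation}
Indeed, Lemma~\ref{lem:newton} gives $\ip{\nabla B(\w+\bu)}\bu\ge\frac38\eta^2$ whenever $\|\bu\|_\w=\eta$. By convexity the minimizer lies in this ball, and $B(\w)-\min B\le\eta^2/2$.

\emph{Start of the phase.} By~\eqref{eq:growth}, $\|\w_0-\w^*\|\le2\sqrt\Gamma$. By strong concavity, the mode of $\nu_{\w_0}$ is within $C\kappa\sqrt{n\Gamma}$ of $\Y^*=(\y^*,\dots,\y^*)$. The mean squared distance from the mode is at most $nq\kappa/\beta\le\kappa\Gamma$. Since $\nabla_\w U(\w^*,\Y^*)=\mathbf0$,
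\[
\|\nabla A(\w_0)\|\le\beta\big(17n\|\w_0-\w^*\|+2\sqrt n\,\E\|\Y-\Y^*\|\big)\le Cn\kappa Q/\sqrt\Gamma.
\]
As $\bH\succeq\rho\mathbf I$, the invariant holds if the constant in the initial $\rho$ is large enough.

\emph{One step.} An accurate step $\bu$ satisfies $\|\nabla B+\bH\bu\|_\w^*\le(\eta+\|\bu\|_\w)/32$. With the invariant, this gives $\|\bu\|_\w\le\eta$, so the left side is at most $\eta/16$. By Lemma~\ref{lem:newton}, the point $\w^+=\w+\bu$ has
\[
\|\nabla B(\w^+)\|_{\w^+}^*\le\tfrac43\big(\tfrac\eta{16}+\tfrac\eta8\big)=\tfrac\eta4.
\]
By~\eqref{eq:near} and~\eqref{eq:laplace}, $\frac\rho2\|\w^+-\w_0\|^2\le A(\w_0)-A(\w^+)+1\le2Q$. Since $\rho>1/\Gamma$, this proves the distance bound. Now multiply $\rho$ by $1-\tau$, where $\tau=\eta/(16\sqrt Q)$. The gradient changes by a vector of dual norm at most $\tau\sqrt\rho\,\|\w^+-\w_0\|\le\eta/8$. Dual norms grow by at most $(1-\tau)^{-1/2}\le4/3$. The invariant is restored.

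\emph{End of the phase.} Now $\rho\le1/\Gamma$, so $A(\w)\le B(\w^*)+1\le A(\w^*)+3$. By~\eqref{eq:laplace}, $\beta(P(\w)-P^*)\le Q/2$, as claimed.
\end{proof}

\subsection{Proof of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Scaling.} Let $N$ be the largest even integer at most $c_1m$, for a small universal $c_1$. Set
\[
\mathsf r=\frac{16L_1\epsilon}{\eta_0\ell},\qquad\mathsf a=\frac{\ell\mathsf r^2}{8L_1},\qquad E=\Big\lfloor\frac\Delta{41N\mathsf a}\Big\rfloor.
\]
The hypotheses give $N\ge2$ and $cS\le EN\le S$. Take sets $\mathcal V_0,\mathcal V_1$ of $\lceil n/4\rceil$ nodes at distance $D_0$. Give each $i\in\mathcal V_s$ the function
\[
f_i(\x,\y)=\frac{n\mathsf a}{|\mathcal V_s|}\hat f_s(\x/\mathsf r,\y/\mathsf r)-\frac\mu2\|\y\|^2,
\]
and give all other nodes $-\frac\mu2\|\y\|^2$. Then $\Phi(\x)=\mathsf a\hat\Phi(\x/\mathsf r)$, with $\hat\mu=8L_1/\kappa\le1/(50N^2)$. By Lemma~\ref{lem:smooth}, the smoothness constant is at most $\ell/2+\mu\le\ell$, the gap is at most $\Delta$, and the initial gradients are at most $40\epsilon/\eta_0\le\sqrt{\ell\Delta}$. By Lemma~\ref{lem:grad}, $\|\nabla\Phi\|>2\epsilon$ whenever $|t_{E,N+1}|<1$. From now on we use the scaled variables.

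\emph{Simulation.} Draw the directions, and the vectors of each epoch, as independent uniformly random orthonormal frames. Let $\mathcal F_r$ be generated by the random seed and everything known at level $r$. Let $r_s(t)$ be the largest integer $r\le\lceil t/D_0\rceil$ with $r\equiv s\pmod2$. Consider a simulated run in which queries from $\mathcal V_s$ in round $t$ are answered using $\hat f_s^{[r_s(t)]}$.

Such a query depends on answers given to $\mathcal V_{1-s}$ only up to round $t-D_0$. Their level is at most $\lceil t/D_0\rceil-1\le r_s(t)$. By induction, the query is $\mathcal F_{r_s(t)}$-measurable. If $T\le D_0(EN^2-1)$, the outputs are $\mathcal F_{EN^2-1}$-measurable, and $\ba_{E,N+1}$ is hidden at that level.

Given $\mathcal F_r$, a hidden vector of epoch $e$ is uniform on the unit sphere of the range of $\mathbf\Pi_e$, whose dimension is at least $q/2$. A hidden direction is likewise uniform in dimension at least $d/2$, and $t_{e,j}$ is its inner product with a vector of norm at most $2R$. By Proposition~\ref{p:cap}, each typicality condition fails with probability at most
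\[
2\max\{e^{-q\gamma^2/4},\,e^{-d/(16R^2)}\}\le2e^{-10\Lambda}.
\]
Here we used $N^2\le c_1^2q/\Lambda$ and $R^2\le C_0^2S^3$. There are at most $4n^2KS^4\le e^{4\Lambda}$ conditions, counting those for the outputs. So with probability at least $19/20$, all simulated queries are typical at their levels and all outputs have $|t_{E,N+1}|<1$.

On this event, Lemma~\ref{lem:hide} and induction over the queries show that the real run equals the simulated run. Averaging over the frames gives a fixed instance on which the algorithm fails. Finally, $D_0(EN^2-1)\ge cD_0mS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Number of rounds.} Assume first that all steps are accurate. For a center with $\Phi(\z)\le\Phi(\mathbf0)$, strong concavity gives
\[
P(\z,\mathbf0)\le\sum_i\Big[f_i(\z,\mathbf0)+\frac\kappa2\|\nabla_yf_i(\z,\mathbf0)\|^2\Big]\le n\Phi(\z)+n\kappa(\zeta+\|\z\|)^2.
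\]
Since $P^*\ge n\inf\Phi$, the initial $\Gamma$ is a valid bound. By Lemma~\ref{lem:phase}, the last phase ends with $\Psi(\x)-\min\Psi\le1/(256\kappa)$. The function $\Psi$ is $18\kappa$-smooth, so $\|\nabla\Psi(\x)\|\le1/2$. If $\|\x-\z\|\le1/32$, then $\|\nabla\Phi(\x)\|\le1$. Otherwise,
\[
\Phi(\x)\le\Phi(\z)-8\|\x-\z\|^2+\tfrac1{256}\le\Phi(\z)-4\|\x-\z\|^2.
\]
There are thus at most $256S+1$ centers, all with $\|\z\|\le8S$. Since $S\le\zeta^2$, each center needs $O(\log(2\kappa\zeta))$ phases. Each phase has $O(\sqrt Q\log(n\kappa Q))$ steps, and each step takes $D$ rounds. This gives the bound on $T$.

\emph{Number of local updates.} Below, ``polynomial'' refers to the parameters in the bound on $K$. While all earlier steps are accurate, $\beta$, $1/\beta$, $1/\rho$ and $\|\w\|$ are polynomially bounded, by Lemma~\ref{lem:phase}. So is the mode of each $\y_i$. By Propositions~\ref{p:lmc} and~\ref{p:lc}, so is the fourth moment of the vector $(\nabla_xf_i(\x,\y_i),\y_i)$, which is a $\sqrt2$-Lipschitz function of $\y_i$.

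These $n$ vectors are independent, and $\bg$ is a known affine function of them. A step is therefore accurate if their means and covariances are estimated with inverse-polynomial error. By Chebyshev's inequality, polynomially many exact samples achieve half the permitted error, except with probability $1/(20T)$.

By Proposition~\ref{p:lmc}, polynomially many steps~\eqref{eq:local} from the origin give a sample within any prescribed inverse-polynomial $W_2$-distance of an exact one. A batch of polynomial size estimates $\nabla_xf_i$ at that sample to the same root-mean-square accuracy. Couple independent repetitions with independent exact samples. By Markov's inequality, except with probability $1/(20T)$, all approximate samples are close enough to change the estimates by at most the other half of the permitted error. A union bound over the at most $T$ steps completes the proof.
\end{proof}

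\begin{proof}[Proof of Theorem~\ref{thm:few}]
Use the scaling from the proof of Theorem~\ref{thm:lower}, now with $m=\min\{q,\sqrt\kappa\}$, so that $N\le q$. For $k,o\in[N]$ and $\varsigma=\pm1$, define the \emph{piece}
\[
L_{k,\varsigma,o}(\y)=1-\frac{\varsigma y_k}{\sqrt N}-\frac o{200N}.
\]
Independently for every link and every $k$, declare one of the $2N$ pieces with index $k$ \emph{present}, uniformly at random. With $M(\y)=\max_{k\le N}|y_k|/\sqrt N$, let
\[
g_s^{e,J,b}(\y)=\tfrac12\max\Big\{\max_{L\text{ present}}L(\y),\ 0.99b,\ M(\y)-1\Big\}.
\]
All these functions lie between $(M-1)/2$ and $(M+1)/2$, which gives property (i) of Definition~\ref{def:adm}. Property (ii) is immediate. For (iii), take $y_k=\sqrt N\varsigma_k$, where $\varsigma_k$ is the sign of the present piece, and set the other coordinates to zero. The family is admissible, so Lemmas~\ref{lem:smooth} and~\ref{lem:grad} apply.

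Each function is $1/(2\sqrt N)$-Lipschitz, so its Moreau minimizer lies within $1/(1600\sqrt N)$ of $\y$. Over that distance a piece changes by at most $\delta/4$, where $\delta=1/(400N)$. Hence entries more than $\delta$ below the largest present piece at $\y$ can be deleted without changing the value or gradient of the envelope at $\y$.

\emph{Simulation.} Process all queries in chronological order, starting with every link \emph{unsolved}. At a query $(\x,\y)$, scan the pieces of the first unsolved link in decreasing order of value at $\y$. Continue until a present piece is reached, and then through all pieces at most $\delta$ below it. \emph{Test} each scanned piece for presence, unless earlier tests already determine the answer. If the largest present piece is below $0.995$, declare the link solved, and reveal its direction and all its pieces. Otherwise the tests determine the value and gradient of its envelopes, and these do not depend on $b$.

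Answer the query as if $\alpha$ and $\chi$ vanished identically for all links that were unsolved before it. No link after the scanned one can then be selected, so the answer uses only revealed information. It is the true answer whenever $|t_{e,j}|<1$ for those links. As in the proof of Theorem~\ref{thm:lower}, with probability at least $19/20$ this condition holds for all queries and outputs. On that event the algorithm fails unless every link is solved.

\emph{Counting.} Each test succeeds with conditional probability at least $1/(2N)$, and an interval of length $\delta$ contains the values of at most $2N$ pieces. So a query makes at most $4N$ tests in expectation, and the total number $X$ of tests has $\E X\le4N\cdot nKT$.

Call an index $k$ of a link \emph{settled} if it has received at least $N$ tests or one of its first $N$ tests has succeeded. Each of those first tests succeeds with conditional probability at most $1/N$. The expected number of settled indices is therefore at most $2\E X/N\le8nKT$.

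When a link is solved, all pieces with $\varsigma y_k\le0$ are known to be absent, since their values are at least $0.995$. So all $N$ of its indices are settled. By Markov's inequality, all links are solved with probability at most $8nKT/(EN^2)$. This is at most $1/20$ if $nKT\le EN^2/160$. Since $EN^2\ge cmS$, averaging over the instance proves the theorem.
\end{proof}

\end{document}
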